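# Optimal Population Codes with Spontaneous Firing at Short Encoding Times: The Exact $L_p$ Exponent Above a Critical $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately $N$ Poisson neurons with tuning curves of any shape can encode a scalar stimulus, in the limit where the encoding time $T$ is short and $NT$ is large. Firing rates lie between a spontaneous rate $h_{\min}>0$ and a peak rate $h_{\max}$. The population rate may be capped, and the prior is any density with finite moments. For $p$ at or above an explicit threshold $p_0$, which depends only on $h_{\max}/h_{\min}$, the minimum $L_p$ loss is

$$\exp\Big\{-\tfrac{p}{1+p}\,q(1-q)\big(\sqrt{h_{\max}}-\sqrt{h_{\min}}\big)^2NT\,(1+o(1))\Big\},$$

where $q\le1/2$ is set by the cap. In this range, every code that attains the exponent is asymptotically binary. The threshold is sharp: the formula holds for all caps if and only if $p\ge p_0$. Without a cap, we prove the formula for the squared loss whenever $h_{\max}\le9h_{\min}$, and for every ratio if the neurons form opponent pairs.

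## 1 Introduction

Efficient coding theories derive tuning curves from a stimulus distribution and a measure of error, usually through Fisher information [1, 2]. Wang, Stocker and Lee [3, 4] solved this problem for a sigmoidal Poisson neuron under every $L_p$ loss. Their solution requires a long encoding time, and they left open the case of short times with arbitrary priors.

Fisher information is a poor guide in that case [5]. For a single neuron, short times favor binary tuning [6]. For a population whose tuning curves have many peaks, the error can be exponentially small in the number of neurons [7]. The quantity to optimize is then the exponent.

With time slots in place of neurons, this is the classical problem of transmitting a parameter over a noisy channel. For white Gaussian noise, Burnashev [9], building on Cohn [8], found the exponent for $p\ge2$. The closest result to ours is due to Burnashev and Kutoyants [10], who obtained the Poisson exponent for $p\ge(1+\sqrt5)/2$ when $h_{\min}=0$ and only the peak rate is limited. For general channels there are upper and lower bounds that do not meet [12]. We know of no exact result with spontaneous firing.

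Here we find the exponent with spontaneous firing and a metabolic cap, for all $p$ above an explicit threshold. We also identify the tuning curves that attain it. The threshold tends to $1$ for weakly modulated neurons and grows without bound with $h_{\max}/h_{\min}$. Below it, a code with two scales does strictly better under a tight cap. In particular, the range of $p$ in [10] does not carry over to all spontaneous rates and caps.

## 2 Model and Methods

### 2.1 Encoding and Decoding Model

The stimulus $s\in\mathbb R$ has a density $\pi$ with all moments finite. Neuron $i$ has a measurable tuning curve with values in $[h_{\min},h_{\max}]$, where $0<h_{\min}<h_{\max}$. Given $s$, the spike counts are independent Poisson variables with means $Th_i(s)$. A cap $\sigma\in(0,1]$ limits the population rate:

$$\frac1N\sum_i h_i(s)\le h_{\min}+\sigma\,(h_{\max}-h_{\min})\quad\text{for all }s.\tag{1}$$

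The choice $\sigma=1$ means no cap. Let $L^*$ be the infimum of $\mathbf E|\hat s-s|^p$ over all tuning curves and decoders. We write $n=NT$. The *short-time limit* is $T\to0$ with $n\to\infty$.

A population is *opponent* if its neurons form pairs whose rates add up to $h_{\min}+h_{\max}$ at every $s$.

### 2.2 Square-Root Rates and the Threshold

Put

$$a=\sqrt{h_{\min}},\quad b=\sqrt{h_{\max}},\quad\Delta=b-a,\quad\kappa=b/a,\quad q=\min(\sigma,\tfrac12),\quad W=q(1-q)\Delta^2 .$$

The threshold is

$$p_0=\frac{(\kappa-1)^2}{\kappa-1-\log\kappa}-1 .\tag{2}$$

Equivalently, $1/(1+p_0)=\int_0^1 x\,(1+(\kappa-1)x)^{-1}dx$. Hence $p_0$ increases with $\kappa$, and Jensen's inequality gives

$$1<p_0\le1+\tfrac43(\kappa-1).\tag{3}$$

## 3 Two Known Bounds on the Loss

### 3.1 Quantization Bound

The standard construction quantizes the stimulus and assigns random patterns to the cells [11, 12]. Cut $[-e^{\epsilon n},e^{\epsilon n}]$ into $e^{Rn}$ equal cells. For each neuron and cell independently, choose the rate $h_{\max}$ with probability $q$, and $h_{\min}$ otherwise.

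In the short-time limit, the mean Bhattacharyya overlap of the responses to two cells is

$$\big(1-2q(1-q)(1-e^{-T\Delta^2/2})\big)^N=e^{-Wn+o(n)}.$$

Maximum likelihood therefore picks a wrong cell with probability at most $e^{(R-W)n+o(n)}$. Stimuli outside the interval contribute less than any exponential, because all moments are finite. The loss is thus at most $e^{p\epsilon n+o(n)}(e^{-pRn}+e^{(R-W)n})$. Taking $R=W/(1+p)$ and $\epsilon\to0$ gives

$$L^*\le\exp\Big\{-\frac p{1+p}Wn+o(n)\Big\}.\tag{4}$$

To enforce Eq.(1), lower $q$ by an arbitrarily small amount. A cell then violates the cap with probability at most $e^{-cN}$, and $N/n\to\infty$, so with high probability none does.

For $q=1/2$, random opponent pairs have overlap $((1+e^{-T\Delta^2})/2)^{N/2}=e^{-Wn+o(n)}$. They also attain Eq.(4).

### 3.2 Two-Point Bound

The probability of confusing two distant stimuli gives $L^*\ge e^{-Wn-o(n)}$. Here $W$ is Wyner's zero-rate exponent [11], and for $p\ge1$ this is also what the channel-coding converse of [12] yields.

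The two exponents differ by the factor $(1+p)/p$. Channel-coding theorems do not close this gap, because the $L_p$ loss tolerates frequent confusion of nearby cells. A code might use that freedom to protect coarse features better [13].

## 4 Asymptotic Behavior of the Optimal Loss

The following two theorems give conditions under which no code gains from this freedom. All proofs are in Appendix A.

**Theorem 1.** *Let $p\ge p_0$. For every cap $\sigma$, in the short-time limit,*

$$L^*=\exp\Big\{-\frac p{1+p}\,Wn+o(n)\Big\}.\tag{5}$$

*The lower bound on $L^*$ holds whenever $n\to\infty$, with no condition on $T$, and for every prior with a density.*

**Theorem 2.** *Let $\sigma\ge1/2$, so that $W=\Delta^2/4$.*

(a) *The conclusions of Theorem 1 hold for*

$$p\ge p_1=\frac{p_0}{\min\{16/9,\;1+7(\kappa-1)/16\}}.$$

(b) *If the infimum is taken over opponent populations, they hold for all $p\ge2$ and all $\kappa>1$.*

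For $\kappa\le3$ we have $p_0<3.44<32/9$, and Eq.(3) gives $p_0\le2+7(\kappa-1)/8$. Hence $p_1\le2$. The minimum squared error without a cap is therefore

$$L^*=\exp\Big\{-\tfrac16\big(\sqrt{h_{\max}}-\sqrt{h_{\min}}\big)^2NT\,(1+o(1))\Big\}\qquad\text{if }h_{\max}\le9h_{\min}.\tag{6}$$

The proof has two parts. First, a code with small $L_p$ loss must remain readable from a fictitious weaker population, with rates $a\sqrt{h_i(s)}$. If that population left the stimulus uncertain at some scale, the real one would make too many errors at that scale.

Second, stimuli $s$ and $s'$ are typically confused when the neurons fire at the rates $\sqrt{h_i(s)h_i(s')}$. These rates dominate those of the weaker population, so such a response identifies $s'$ given $s$. Confusions with different distant stimuli are then essentially distinct events, and their probabilities add.

## 5 Optimal Tuning Curves: One Scale or Two

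The proof also shows what an optimal population must look like.

**Theorem 3.** *Under the assumptions of Theorem 1 or 2, take any sequence of codes that attains Eq.(5), and any fixed set $S$ of positive prior probability. Let $P_i$ be the law of $h_i(s)$ given $s\in S$. Then the Wasserstein distance between $P_i$ and $(1-q)\delta_{h_{\min}}+q\,\delta_{h_{\max}}$, averaged over $i$, tends to zero.*

Thus a typical neuron is nearly binary, and it is active on a fraction $q$ of every fixed stimulus region. This rules out sigmoidal and bell-shaped tuning. In the long-time solution of [3], the prior shapes the tuning curve. Here it affects neither the exponent nor the distribution of firing rates.

For smaller $p$, a different design is better.

**Theorem 4.** *Suppose that*

$$(1+p)\big(1+q(\kappa-1)\big)<1+p_0.\tag{7}$$

*Then, in the short-time limit, $\liminf\,(-n^{-1}\log L^*)>pW/(1+p)$. Consequently, Eq.(5) holds for every cap $\sigma$ if and only if $p\ge p_0$.*

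The better code is a superposition code [18]. Each neuron has coarse receptive fields, inside which it drops to its spontaneous rate on a small random set of fine cells.

## 6 Numerical Values

The table evaluates the thresholds to two decimals. Its last row comes from Eq.(7) with $q=1/2$.

| $h_{\max}/h_{\min}$ | 2 | 3 | 4 | 9 | 100 |
|---|---|---|---|---|---|
| Eq.(5) holds for all caps from $p_0=$ | 1.54 | 1.93 | 2.26 | 3.44 | 11.09 |
| Eq.(5) holds without a cap from $p_1=$ | 1.30 | 1.46 | 1.57 | 1.93 | 6.24 |
| Eq.(5) fails without a cap below | 1.10 | 1.15 | 1.17 | 1.22 | 1.20 |

## 7 Discussion

The loss in [3] and the loss found here depend on the rates through the same combination, $(\sqrt{h_{\max}}-\sqrt{h_{\min}})^2$. Identical sigmoidal neurons convert it into a loss of order $(NT\Delta^2)^{-p/2}$. In the range of our theorems, the best population converts it into the exponential in Eq.(5).

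Several questions remain. We determine only the exponent, and the prior may matter in lower-order terms. We do not find the exponent where Theorem 4 applies, which includes small $p$. For unrestricted populations without a cap, the range between the last two rows of the table is unsettled. Finally, the optimal tuning curves are very irregular, and we have not charged for the cost of building or decoding them.

## A Proofs of the Theorems

### A.1 Elementary Facts

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Sums over $t$ run over bins of lengths $\tau_t\le1/n$ with $\sum\tau_t=n$.

Let $\psi$ equal $b$ with probability $x$, and $a$ otherwise. Put

$$m=a+x\Delta,\qquad \mathrm{var}(x)=\Delta^2x(1-x),\qquad \mathrm{ent}(x)=\mathbf E[\psi\log(\psi/m)].$$

**Lemma 1.** (a) $\mathrm{var}(x)\le(1+p_0)\,a\,\mathrm{ent}(x)$. (b) $\mathrm{var}(x)\le b\,\mathrm{ent}(x)+a\,\mathrm{ent}(1-x)$.

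*Proof.* We have $\mathrm{ent}''=-\Delta^2/m$, $\mathrm{ent}'(0)=b\log\kappa-\Delta$ and $\mathrm{ent}'(1)=a\log\kappa-\Delta$. Let $G$ be the right side minus the left side. In both cases $G(0)=G(1)=G'(1)=0$.

In (a), $G''$ is strictly increasing, and these boundary values force it to change sign. In (b), $G''=\Delta^2(2-b/m-a/(a+b-m))$ is concave and vanishes at $x=1/2$ and $x=1$.

So $G$ is first concave and then convex. It is nonnegative on the convex part because $G(1)=G'(1)=0$. It is nonnegative on the concave part because it is so at both ends. $\square$

**Lemma 2.** *Let $P$, $P'$ and $M$ be product Poisson laws with means $u_t\psi_t^2$, $u_t\psi_t'^2$ and $u_t\psi_t\psi'_t$, where $0\le u_t\le\tau_t$ and $\psi_t,\psi'_t\in\{a,b\}$. Suppose the total means of $P$ and $P'$ differ by at most $1$. Put $D=\frac12\sum u_t(\psi_t-\psi'_t)^2$. Then, with $M$-probability $1-O(n^{-1/3})$,*

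$$\min(P(z),P'(z))\ge M(z)\,e^{-D-n^{2/3}}.$$

*Proof.* Let $\alpha_1$ and $\alpha_2$ be the sums of $u_t$ over bins with $(\psi_t,\psi_t')=(b,a)$ and $(a,b)$, respectively. The hypothesis gives $\alpha_1-\alpha_2=O(1)$. Under $M$, the variable $\log(M/P)$ has variance $O(n)$ and mean

$$D+(\alpha_1-\alpha_2)\big(\tfrac12(b^2-a^2)-ab\log\kappa\big).$$

Apply Chebyshev's inequality, and argue likewise for $P'$. $\square$

We use two more facts repeatedly.

**(F1)** Suppose that, given the past, $Y_t$ is Poisson with mean $O(\tau_t)$. Let $f_t$ be bounded and determined by the past. Then $\sum f_t(Y_t-\mathbf E[Y_t|\text{past}])$ has variance $O(n)$. The same holds with $1_{\{Y_t\ne0\}}$ in place of $Y_t$.

**(F2)** For discrete $s,X,Y$ and any conditional law $M(Y|X)$, w.h.p.

$$-\log\mathbf P(s|X)\le-\log\mathbf P(s|X,Y)+\log\frac{\mathbf P(Y|s,X)}{M(Y|X)}+\log n .$$

This follows from Bayes' rule and Markov's inequality for $M(Y|X)/\mathbf P(Y|X)$.

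### A.2 Reduction to a Finite Binary Code

Suppose a sequence of codes has loss at most $e^{-En}$, with $E>0$ fixed. Let $\nu$ be the prior conditioned on a bounded set $S$ of positive probability on which $\pi$ is bounded.

Clip the decoder to a bounded interval containing $S$. Under $\nu$, every higher moment of the error is then $O(e^{-En})$ too. We may therefore assume that the conditions on $p$ hold strictly, and recover equality by a limit.

As in [11], we make the rates binary. Write $h_i(s)=a^2+\xi_i(s)(b^2-a^2)$. Let neuron $i$ fire at rate $b^2$ during the first fraction $\xi_i(s)$ of its window, and at rate $a^2$ afterwards. In an opponent pair, give the second neuron the complementary pattern. The law of the counts is unchanged.

Laying the windows end to end gives one Poisson process on $[0,n]$, with intensity $\psi_t(s)^2$ and $\psi_t(s)\in\{a,b\}$. For a law $\mu$ of $s$, put

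$$v(\mu)=\frac1n\int_0^n\mathbf{Var}_\mu(\psi_t)\,dt .$$

Concavity of $\mathrm{var}$ and Eq.(1) give $v(\nu)\le W$.

Let $\delta=e^{-En/p}$. There is a law $\mu$ on $S$ with the following properties.

- **(R1)** It lives on a translate of $\delta\mathbb Z$, and $\max\mu\le\delta e^{o(n)}$.
- **(R2)** The total mean $\int\psi_t^2dt$ varies by at most $1$ on its support.
- **(R3)** The loss $\mathcal L$ under $\mu$ is at most $\delta^pe^{o(n)}$.
- **(R4)** $\iint|\mathbf{Cov}_\mu(\psi_t,\psi_{t'})|\,dt\,dt'=o(n^2)$.
- **(R5)** $v(\mu)\le v(\nu)+o(1)$.

To find it, condition $\nu$ on

$$\omega=\big(s\bmod\delta,\ \lfloor\textstyle\int\psi_t^2dt\rfloor,\ \psi_{t_1},\dots,\psi_{t_j}\big).$$

The times are chosen by the conditioning argument of [16]. For independent uniform times $t,t_1,t_2,\dots$, the successive amounts of information that $\psi_{t_1},\psi_{t_2},\dots$ give about $\psi_t$ sum to at most $\log2$. So for some $j\le\sqrt n$ and some $t_1,\dots,t_j$, the average of $I(\psi_t;\psi_{t'}|\omega)$ over $t,t'$ is $O(n^{-1/2})$. By the inequalities of Pinsker and Markov, the conditional law satisfies (R4) w.h.p.

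Property (R2) always holds, and (R3) holds w.h.p. by Markov's inequality.

Each value of $s\bmod\delta$ has at most $A=e^{o(n)}$ classes. The classes on which the density $\nu$ sums to less than $1/(nA\delta)$ have total probability at most $1/n$. Since $\nu$ is bounded, (R1) holds w.h.p.

Finally, the mean of $v(\mu)$ over $\omega$ is at most $v(\nu)$. Thus $v(\mu)\le v(\nu)+\epsilon$ has probability bounded away from zero, for each $\epsilon>0$. Letting $\epsilon\to0$ slowly gives a value of $\omega$ with all five properties.

The support of $\mu$ is finite. We cut $[0,n]$ into bins of lengths $\tau_t\le1/n$ on which all its patterns are constant. Opponent neurons receive matching bins.

### A.3 An Accurate Code Can Be Read from a Weak Probe

Let $s\sim\mu$, and let $Z$ be discrete side information. A *probe of strength* $g\ge a$ is a vector $y$ of Poisson counts with means $\tau_tg\psi_t(s)$. Given $s$, these are independent of each other and of $Z$.

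**Lemma 3.** *Fix $g\ge a$ and $\theta\le1$. Suppose that for every sequence of partitions into intervals of a common length $\ell\ge\delta$, the interval $U$ containing $s$ satisfies*

$$-\log\mathbf P(s|U,Z)\le\theta\log(\ell/\delta)+o(n)\quad\text{w.h.p.}\tag{8}$$

*If $p>p'=\theta p_0a/g$, then $H(s|Z,y)=o(n)$.*

Eq.(8) always holds with $\theta=1$, since an interval contains at most $\ell/\delta+1$ support points.

The proof divides the observation into a part that leaves a list of candidates and a part that tests two of them, as in [14]. Here the division adapts to the current posterior.

*Proof.* **Step 1: an uncertain scale.** Fix an integer $K$ and $\epsilon>0$. Take nested partitions into half-open intervals of lengths $\ell_k=\delta J^k$, $0\le k\le K$. Choose the integer $J$ so that one interval of length $\ell_K$ contains $S$ and $\log J=O(n/K)$. If $U_k$ is the interval of length $\ell_k$ containing $s$, then

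$$H(s|Z,y)=\sum_{k=1}^KH(U_{k-1}|U_k,Z,y).$$

Suppose term $k$ is at least $\epsilon n$ along a subsequence. We will show that $k\le p/(p-p')$. Each term is at most $\log J$, so this gives $H(s|Z,y)\le K\epsilon n+O(n/K)$ for large $n$, which proves the lemma.

Write $U=U_k$. The variable $-\log\mathbf P(U_{k-1}|U,Z,y)$ has mean at least $\epsilon n$ and second moment $O(n^2)$. By the Paley–Zygmund inequality, the event

$$\mathcal A=\{\mathbf P(U_{k-1}|U,Z,y)\le e^{-\epsilon n/2}\}$$

has probability bounded away from zero. Put $\mathbf Q=\mathbf P(\cdot|\mathcal A)$. The sums in (F1) then have absolute mean $O(\sqrt n)$ under $\mathbf Q$.

**Step 2: placing the probe among the real spikes.** Realize $y_t$ as the sum of independent parts $y^a_t$ and $y^+_t$, with means $\tau_ta\psi_t$ and $\tau_t(g-a)\psi_t$. From now on $y$ records both parts, which does not change the posterior of $s$.

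Let $m_t$, $\mathrm{var}_t$ and $\mathrm{ent}_t$ be the quantities of A.1 for the $\mathbf Q$-law of $\psi_t$ given $(U,Z,y_{<t})$. On histories of $\mathbf Q$-probability zero, set $m_t=a$. Put $w_t=a/m_t\le1$.

Define a second experiment $\mathbf P^*$, in which $s$, $Z$ and $y^+$ are generated as before. Bin by bin, draw independently

$$y^a_t\sim\text{Poisson}(\tau_tw_t\psi_t^2),\qquad z_t\sim\text{Poisson}(\tau_t(1-w_t)\psi_t^2).$$

Whatever the past, $y^a_t+z_t$ is Poisson with mean $\tau_t\psi_t^2$. Thus $y^a+z$ has the law of the real spikes. Given $(s,Z,y)$, the $z_t$ are independent Poisson variables.

Let $\rho(s)=\mathbf E^*[\,|\hat s(y^a+z)-s|^p\mid s,Z,y]$. The log-likelihood ratio of $(s,Z,y)$ between $\mathbf P$ and $\mathbf P^*$ is

$$\Lambda=\sum_t\Big[y^a_t\log\frac{m_t}{\psi_t}-\tau_ta\psi_t+\tau_tw_t\psi_t^2\Big].$$

Hence $\mathcal L=\mathbf E[e^{-\Lambda}\rho(s)]\ge\mathbf P(\mathcal A)\,\mathbf E_{\mathbf Q}[e^{-\Lambda}\rho(s)]$. By (F1),

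$$\mathbf E_{\mathbf Q}\Lambda=\mathbf E_{\mathbf Q}\sum\tau_t(w_t\,\mathrm{var}_t-a\,\mathrm{ent}_t)+O(\sqrt n).\tag{9}$$

**Step 3: two candidates.** Let $B=\sum\tau_t(1-w_t)\psi_t^2$, $\lambda=(\lfloor\Lambda\rfloor,\lfloor B\rfloor)$ and $Y=(U,Z,y,\lambda)$. Under $\mathbf Q$, draw a copy $\tilde s$ of $s$ that is conditionally independent given $Y$. The values of $\Lambda$ for the two copies differ by at most $1$, and so do those of $B$. Put

$$D=\tfrac12\sum\tau_t(1-w_t)\big(\psi_t(s)-\psi_t(\tilde s)\big)^2 .$$

Any estimate is at least $|s-\tilde s|/2$ away from one of the copies. Lemma 2 therefore gives

$$\rho(s)+\rho(\tilde s)\ge2^{-p-1}|s-\tilde s|^pe^{-D-n^{2/3}}.\tag{10}$$

We claim that $|s-\tilde s|\ge\ell_{k-1}$ w.h.p. Given $Y$, each value of $U_{k-1}$ has $\mathbf Q$-probability at most

$$e^{-\epsilon n/2}\big/\,\mathbf P(\mathcal A,\lambda\,|\,U,Z,y).$$

Given $y$, the label $\lambda$ has $O(n(n+\sum y_t))$ possible values, and this number has mean $O(n^2)$. So the denominator exceeds $e^{-\epsilon n/4}$ w.h.p. It follows that w.h.p. $\tilde s$ misses the interval $U_{k-1}$ of $s$ and its two neighbors, as claimed.

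Now average the bound on $\mathcal L$ over the two copies, use Eq.(10), and apply Jensen's inequality on this event. The complement of the event changes the mean of $\Lambda+D$ by $o(n)$, since $\mathbf E_{\mathbf Q}(\Lambda+D)^2=O(n^2)$. We obtain

$$\log\mathcal L\ge p\log\ell_{k-1}-\mathbf E_{\mathbf Q}[\Lambda+D]-o(n).\tag{11}$$

**Step 4: bounding the cost by information.** Conditioning reduces variance on average, and $w_t$ depends only on $(U,Z,y_{<t})$. Thus

$$\mathbf E_{\mathbf Q}D=\mathbf E_{\mathbf Q}\sum\tau_t(1-w_t)\mathbf{Var}_{\mathbf Q}(\psi_t|Y)\le\mathbf E_{\mathbf Q}\sum\tau_t(1-w_t)\,\mathrm{var}_t .$$

When we add Eq.(9), the weights $w_t$ cancel. Lemma 1(a) then gives

$$\mathbf E_{\mathbf Q}[\Lambda+D]\le p_0\,a\,\mathbf E_{\mathbf Q}\sum\tau_t\,\mathrm{ent}_t+o(n).\tag{12}$$

The last sum is controlled by a one-sided form of the causal information formula for Poisson processes [15]. Given $(U,Z,y_{<t})$, consider $f=1_{\{y_t\ne0\}}\log(\psi_t/m_t)$. Under the product of the conditional $\mathbf Q$-laws of $\psi_t$ and $y_t$, the mean of $e^f$ is $1$. The Donsker–Varadhan inequality gives $I_{\mathbf Q}(s;y_t|U,Z,y_{<t})\ge\mathbf E_{\mathbf Q}f$.

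Sum over $t$, and use (F1) and $\sum\tau_t^2\le1$. This yields

$$g\,\mathbf E_{\mathbf Q}\sum\tau_t\,\mathrm{ent}_t\le H_{\mathbf Q}(s|U,Z)+o(n)\le\theta k\log J+o(n).\tag{13}$$

For the last step, Eq.(8) places $s$ w.h.p. in a list of size $J^{\theta k}e^{o(n)}$ determined by $(U,Z)$, and the whole support has size $e^{O(n)}$.

Eqs.(11)–(13) and (R3) give $p(k-1)\log J\le p'k\log J+o(n)$. Since $\log J$ is of order $n$ for fixed $K$, we conclude that $k\le p/(p-p')$. $\square$

### A.4 Distant Confusions Add Up

Let $s,s'$ be independent with law $\mu$, and write $\psi'_t=\psi_t(s')$. Let $z_t$ be conditionally independent Poisson counts with means $\tau_t\psi_t\psi'_t$.

**Lemma 4.** *Suppose $-\log\mathbf P(s|s',z)\le\Gamma+o(n)$ w.h.p., with $\Gamma$ nonrandom. Then*

$$(1+1/p)\,E\le v(\mu)+\Gamma/n+o(1).$$

*Proof.* Let $P_s$ be the law of the real spikes, and let $D=\frac12\sum\tau_t(\psi_t-\psi_t')^2$. Bayes' rule gives

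$$\mathbf P(z|s,s')=\mathbf P(z|s)\,\mathbf P(s'|s,z)/\mu(s').$$

Lemma 2, (R1), (R2) and the hypothesis with $s,s'$ exchanged show that w.h.p.

$$P_s(z)/\mathbf P(z|s)\ge\delta^{-1}e^{-D-\Gamma-o(n)}.$$

The same holds for $s'$.

Fix $\epsilon>0$. By (R1), $|s-s'|\ge e^{-\epsilon n}$ w.h.p. Since $\mathbf ED=nv(\mu)$, the event $D\le n(v(\mu)+\epsilon)$ has probability bounded away from zero. The intersection of all these events is symmetric in $s,s'$, and on it $\hat s(z)$ is at least $e^{-\epsilon n}/2$ away from one of them. Therefore

$$\mathcal L=\mathbf E\Big[\frac{P_s(z)}{\mathbf P(z|s)}\,|\hat s(z)-s|^p\Big]\ge\delta^{-1}e^{-nv(\mu)-\Gamma-(1+p)\epsilon n-o(n)}.$$

Compare with (R3), recall that $\delta=e^{-En/p}$, and let $\epsilon\to0$. $\square$

### A.5 Proof of Theorem 1

The upper bound is Eq.(4). For the lower bound, keep each spike of $z_t$ with probability $a/\psi'_t$. The result is a probe $y$ of strength $a$. Lemma 3, with $\theta=1$ and no side information, gives

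$$H(s|s',z)\le H(s|y)=o(n).$$

By Markov's inequality, Lemma 4 applies with $\Gamma=0$. Thus

$$(1+1/p)\,E\le v(\nu)+o(1)\le W+o(1).\tag{14}$$

$\square$

### A.6 Proof of Theorem 2

Section 3.1 supplies both upper bounds.

**(a)** In bins where $\psi'_t=b$, the counts $z_t$ contain more than a probe of strength $a$. We use this surplus through a high-probability form of Shearer's argument [17]. Put

$$\eta=\tfrac7{16},\qquad g=\min\{\tfrac{16}9a,\ a+\eta\Delta\},\qquad\gamma=\min(g,\Delta),\qquad\theta=1-\eta\gamma/g .$$

Then $\theta\le a/g$ and $p>p_0a/g$.

Let $x_t=\mathbf P(\psi'_t=b)$. Set $\chi_t=1$ if $\psi_t'=b$, and $\chi_t=(\eta-x_t)_+/(1-x_t)$ otherwise. Then $\mathbf E\chi_t\ge\eta$. By (R4) and Chebyshev's inequality, any bounded weights $f_t$ independent of $s'$ satisfy

$$\sum\tau_tf_t(\chi_t-\mathbf E\chi_t)=o(n)\quad\text{w.h.p.}\tag{15}$$

Let $y$ be a probe of strength $g$, independent of $s'$. Lemma 3 gives $H(s|y)=o(n)$. Thin $y_t$ with retention probability $\gamma\chi_t/g$ to obtain $y^\chi_t$, and put $Z=(s',y^\chi)$.

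*We first verify Eq.(8) for this $Z$ and $\theta$.* Put $\phi(u,m)=u\log(u/m)-u+m$, $m_t=\mathbf E[\psi_t|U,y_{<t}]$ and $\phi_t=\phi(\psi_t,m_t)\ge0$.

Compare the conditional law of $y_t$ given $(U,y_{<t})$ with Poisson$(\tau_tgm_t)$. Their log-ratio is $O(\tau_t^2)$ at $0$, $O(\tau_t)$ at $1$, and $O(j)$ at $j\ge2$. Its absolute mean is therefore $O(\tau_t^2)$. With (F1), this gives w.h.p.

$$g\sum\tau_t\phi_t=\log\frac{\mathbf P(y|s)}{\mathbf P(y|U)}+o(n)\le-\log\mathbf P(s|U)+o(n)\le\log(\ell/\delta)+o(n).$$

Apply (F2) with $X=(U,Z)$ and $Y=y-y^\chi$. For $M$, draw the $Y_t$ successively as Poisson variables with means $\tau_t(g-\gamma\chi_t)m_t$. This is legitimate because $m_t$ is a function of $(X,Y_{<t})$. The first term in (F2) is $o(n)$ w.h.p., since $H(s|y)=o(n)$. By (F1) and Eq.(15), w.h.p.

$$-\log\mathbf P(s|U,Z)\le\sum\tau_t(g-\gamma\chi_t)\phi_t+o(n)\le\theta\log(\ell/\delta)+o(n).$$

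This is Eq.(8). Since $p>\theta p_0$, Lemma 3 gives $H(s|Z,y^a)=o(n)$ for a fresh probe $y^a$ of strength $a$.

*We next compare $(Z,y^a)$ with $(s',z)$.* We have $\psi'_t\ge a+\gamma1_{\{\psi'_t=b\}}$. Given $s'$, random splitting of $z$ thus produces $y^a$, and also $y^\chi$ on the bins where $\psi'_t=b$.

Supply the rest of $y^\chi$ as separate Poisson counts $\zeta_t$, with means $\tau_t\gamma\chi_t\psi_t1_{\{\psi'_t=a\}}$. Then $H(s|s',z,\zeta)=o(n)$.

Apply (F2) with $X=(s',z)$ and $Y=\zeta$. For $M$, replace $\psi_t$ by $(a+b)/2$ in the means of $\zeta$. Note that $\phi(\psi_t,(a+b)/2)\le\Delta^2/(8a)$. By (F1) and (R4), the hypothesis of Lemma 4 holds with

$$\Gamma=\frac{\gamma\Delta^2}{8a}\sum\tau_t(\eta-x_t)_+\le\frac89\Delta^2\sum\tau_t\big(\tfrac12-x_t\big)^2=\frac89\,n\,\big(W-v(\mu)\big).$$

Here we used $\gamma\le16a/9$ and $(\frac7{16}-x)_+\le4(\frac12-x)^2$. Hence

$$(1+1/p)\,E\le\tfrac19v(\nu)+\tfrac89W+o(1)\le W+o(1).\tag{16}$$

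**(b)** Repeat the proof of Lemma 3 with $Z=s'$, $\theta=1$, and a probe with means $\tau_t\psi'_t\psi_t$. Use none of the probe as real spikes, so that $y^a=0$, $w_t=0$ and $\Lambda=0$.

Eq.(11) is unchanged. The left side of Eq.(13) becomes $\mathbf E_{\mathbf Q}\sum\tau_t\psi'_t\,\mathrm{ent}_t$.

In two partner bins the values of $\psi_t$ are complementary, and $\psi'_t$ takes each of the values $a,b$ once. Apply Lemma 1(b) to the conditional law given $Y$, and then use the concavity of $\mathrm{ent}$:

$$\mathbf E_{\mathbf Q}D=\mathbf E_{\mathbf Q}\sum\tau_t\mathbf{Var}_{\mathbf Q}(\psi_t|Y)\le2\,\mathbf E_{\mathbf Q}\sum\tau_t\psi'_t\,\mathrm{ent}_t .$$

The argument now closes with $p'=2$. So $H(s|s',z)=o(n)$ for $p>2$, and Lemma 4 gives Eq.(14). $\square$

### A.7 Proof of Theorem 3

By approximation, we may take $S$ bounded with $\pi$ bounded on it. For a sequence attaining Eq.(5), Eq.(14) or (16) holds for every $E<pW/(1+p)$. Hence $v(\nu)\to W$.

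Let $x_t=\nu(\psi_t=b)$, with time average $\bar x\le\sigma$. Then

$$v(\nu)/\Delta^2=\bar x(1-\bar x)-\frac1n\int(x_t-\bar x)^2dt .$$

It follows that $n^{-1}\int|x_t-q|\,dt\to0$.

At relative time $u$ in the window of neuron $i$, we have $x_t=\nu(\xi_i>u)$, with time reversed for the second neuron of an opponent pair. The Wasserstein distance in the theorem equals $(b^2-a^2)\int_0^1|\nu(\xi_i>u)-q|\,du$. Averaging over $i$ proves the claim. $\square$

### A.8 Proof of Theorem 4

Use $M_1=e^{R_1n}$ coarse cells, each divided into $M_2=e^{R_2n}$ fine cells. Fix $x\in(q,1)$. For each neuron and coarse cell, draw an independent indicator $u$ with mean $q/x$.

If $u=0$, the neuron fires at $h_{\min}$ throughout the coarse cell. If $u=1$, it fires at $h_{\max}$ on each fine cell independently with probability $x$, and at $h_{\min}$ otherwise. The tails of the prior and the cap are handled as in Section 3.1, at arbitrarily small cost in the exponent.

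Put

$$V_2=(q/x)\,\mathrm{var}(x),\qquad I_2=(a+q\Delta)(q/x)\,\mathrm{ent}(x).$$

As $x\to1$, $\mathrm{var}(x)/\mathrm{ent}(x)\to(1+p_0)a$. By Eq.(7), we can choose $x$ and $R_2$ with

$$I_2<R_2<V_2/(1+p).$$

Set $R_1=W/(1+p)-R_2$. This is positive, since $V_2\le W$.

Let $P_l(k)$ be the likelihood of the counts $k$ under fine cell $l$. The decoder first picks the coarse cell with the largest average likelihood $\bar P(k)=M_2^{-1}\sum_lP_l(k)$. It then uses maximum likelihood within that cell.

As in Section 3.1, maximum likelihood within the true coarse cell errs with probability at most $e^{(R_2-V_2)n+o(n)}$.

By symmetry of the ensemble and the Bhattacharyya bound, the first stage errs with probability at most $M_1\sum_k(\mathbf E\sqrt{\bar P(k)})^2$. For $1\le r\le2$, subadditivity and Jensen's inequality give

$$\mathbf E\sqrt{\bar P}\le M_2^{-1/2}\,\mathbf E\Big(\sum_lP_l^{r/2}\Big)^{1/r}\le M_2^{1/r-1/2}\,\mathbf E_u\big(\mathbf E[P_1^{r/2}|u]\big)^{1/r}.$$

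The last expression factors over neurons. Expand each factor in $T$, noting that counts of two or more contribute $O(T^2)$. The coarse error probability is then at most $e^{-F(r)n+o(n)}$, where

$$F(r)=\mathbf E\psi^2-\Big(\mathbf E_u\big(\mathbf E[\psi^r|u]\big)^{1/r}\Big)^2-R_1-(2/r-1)R_2$$

and $\psi$ is the square root of the random rate. We have $F(1)=pW/(1+p)$ and $F'(1)=2(R_2-I_2)>0$. Fix $r>1$ with $F(r)>F(1)$.

The exponent of the loss is at least

$$\min\{\,p(R_1+R_2),\ \ pR_1+V_2-R_2,\ \ F(r)\,\}.$$

The first entry equals $pW/(1+p)$, and the other two are strictly larger. A small increase of $R_1$ makes all three strictly larger.

Finally, if $p<p_0$, then Eq.(7) holds for all sufficiently small $\sigma$. Together with Theorem 1, this proves the last assertion. $\square$
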